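# A short proof of the characterization of strong regularity in second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a second-order cone program with $C^2$ data, a local solution, and an associated Lagrange multiplier. Bonnans and Ramírez proved that this pair is strongly regular if and only if nondegeneracy and a strong second order condition hold. We give a short direct proof of their theorem, under the same hypotheses. The second order condition is obtained by minimizing one penalty function, and the converse by passing to the limit in a bilinear identity. Besides elementary calculus and convexity, the proof uses only invariance of domain, which can be replaced by the multiplier rule under Slater's condition.

**Key-words:** Second-order cone, strong regularity, nondegeneracy, second order conditions, penalization.

## 1 Introduction

We study the problem

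$$
\operatorname*{Min}_{x\in\mathbb R^n} f(x);\qquad g^j(x)\in Q_{m_j+1},\quad j=1,\dots,J, \tag{SOCP}
$$

where $f:\mathbb R^n\to\mathbb R$ and $g^j:\mathbb R^n\to\mathbb R^{m_j+1}$ are of class $C^2$. A vector of $\mathbb R^{m+1}$ is written $s=(s_0,\bar s)$. The second-order cone is $Q_{m+1}:=\{s;\ s_0\ge\|\bar s\|\}$, and $R$ is the reflection $Rs:=(s_0,-\bar s)$. We put $\mathbb Y:=\prod_j\mathbb R^{m_j+1}$, $\mathcal Q:=\prod_jQ_{m_j+1}$ and $g:=(g^1,\dots,g^J)$. The linear span of a set $K$ is denoted by $\operatorname{Sp}K$; it equals $K-K$ when $K$ is a convex cone.

With the Lagrangian $L(x,y):=f(x)-y\cdot g(x)$ and the set of complementary pairs
$$
\Gamma:=\{(s,y)\in\mathcal Q\times\mathcal Q;\ s\cdot y=0\},
$$
the optimality system of (SOCP) reads

$$
\nabla_xL(x,y)=0,\qquad (g(x),y)\in\Gamma. \tag{1}
$$

A solution of (1) is strongly regular, in the sense of Robinson [19], when small perturbations of the linearized system have a locally unique solution that depends on them in a Lipschitz way. For nonlinear programming, characterizations of this property are given in [19, 5, 7]. Bonnans and Ramírez [3, Thm 30] obtained one at local solutions of (SOCP). It consists of nondegeneracy and the positive definiteness, on the span of the critical cone, of the Hessian of the Lagrangian plus a curvature term. This is Theorem 9 below.

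Their proof rests on two general theorems. One relates strong regularity to uniform second order growth [4, Thm 5.24]. The other characterizes second order growth through second order tangent sets [2], [4, Thm 3.137], which must then be computed.

Later approaches use generalized derivatives. Following the work of Sun [22] on semidefinite programming, the two conditions were related to the nonsingularity of Clarke Jacobians [23, 18]. Outrata and Ramírez [17], under a strict complementarity restriction, and Chen, Chen, Sun and Zhu [6], without it, derive them from the Aubin property by means of the coderivative of the projection onto the cone. Wider classes of problems are treated by degree theory in [14], by parabolic regularity in [16], and by subspace containing derivatives in [10]. These works establish further equivalences, which we do not address.

The proof given here needs neither of the two general theorems, and no generalized derivative. Its main step is Proposition 7. We subtract a small quadratic term from an augmented Lagrangian, and observe that strong regularity prevents the minimizer from moving. A Taylor expansion then gives the second order condition, with strict inequality. The ideas taken from earlier work are identified in Remark 11.

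Section 2 contains two lemmas on the cone, and Section 3 two consequences of nondegeneracy. The theorem is stated and proved in Section 4.

## 2 Complementarity in second-order cones

### 2.1 Elementary facts

For $s,y\in Q_{m+1}$ we have $s\cdot y\ge s_0y_0-\|\bar s\|\|\bar y\|\ge0$. If $s\cdot y=0$ and both vectors are nonzero, the equality case gives $s_0=\|\bar s\|$, $y_0=\|\bar y\|$ and $\bar y/y_0=-\bar s/s_0$. Hence, whether or not the vectors vanish (see also [1, Lemma 15]),

$$
s,y\in Q_{m+1},\quad s\cdot y=0\quad\Longrightarrow\quad s_0\,y=y_0\,Rs. \tag{2}
$$

Membership in $\Gamma$ can be checked block by block. Since $\mathcal Q$ is a self-dual cone,

$$
(s,y)\in\Gamma\quad\Longleftrightarrow\quad s\in\mathcal Q\ \text{ and }\ y\cdot(s'-s)\ge0\ \text{ for all } s'\in\mathcal Q. \tag{3}
$$

For $u\in\mathcal Q$, let $F(u):=\mathcal Q\cap u^\perp$. This convex cone is the product of the cones $F(u^j):=Q_{m_j+1}\cap(u^j)^\perp$, and

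$$
F(u^j)=\begin{cases}Q_{m_j+1}&\text{if }u^j=0,\\ \{0\}&\text{if }u^j\in\operatorname{int}Q_{m_j+1},\\ \mathbb R_+Ru^j&\text{otherwise.}\end{cases} \tag{4}
$$

### 2.2 Chords and arcs

Fix $(s^*,y^*)\in\Gamma$, and let $I:=\{j;\ s^{*j}\ne0\ne y^{*j}\}$. For $j\in I$, relation (2) gives $y^{*j}=\lambda_jRs^{*j}$, where $\lambda_j:=y^{*j}_0/s^{*j}_0>0$. Define a quadratic form $\sigma$ on $\mathbb Y$ and a subspace $E:=\prod_jE_j$ by

$$
\sigma(d):=-\sum_{j\in I}\lambda_j\,d^j\cdot Rd^j,\qquad
E_j:=\begin{cases}(y^{*j})^\perp&\text{if }j\in I,\\ \operatorname{Sp}F(y^{*j})&\text{if }j\notin I.\end{cases} \tag{5}
$$

The first lemma will serve for sufficiency, and the second for necessity.

**Lemma 1.** *Let $(s_k,y_k)$ and $(s'_k,y'_k)$ be sequences in $\Gamma$ converging to $(s^*,y^*)$. Suppose that $t_k>0$ and $(s_k-s'_k,\,y_k-y'_k)/t_k\to(d,\eta)$. Then:*

*(i) $d\in E$ and $d\cdot\eta+\sigma(d)\le0$;*

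*(ii) if $d=0$, then $\eta\in\operatorname{Sp}F(s^*)$.*

**Proof.** It suffices to treat one block $j$, whose index we omit from the vectors. Complementarity gives
$$
(s_k-s'_k)\cdot y_k\le0\le(s_k-s'_k)\cdot y'_k .
$$
Dividing by $t_k$, we get $d\cdot y^*=0$ in the limit, and by symmetry $\eta\cdot s^*=0$. Subtracting the two inequalities and dividing by $t_k^2$, we get $d\cdot\eta\le0$. The identity in (2) is bilinear, so its difference quotients yield

$$
d_0\,y^*+s^*_0\,\eta=\eta_0\,Rs^*+y^*_0\,Rd. \tag{6}
$$

(i) If $j\in I$, then $d\in E_j$, and $d$ is orthogonal to both $y^*$ and $Rs^*$. The scalar product of (6) with $d$ gives $d\cdot\eta=\lambda_j\,d\cdot Rd$, as required.

If $j\notin I$, we already have $d\cdot\eta\le0$, and must check that $d\in E_j$. When $y^*=0$, the space $E_j$ is the whole block. Otherwise $s^*=0$, and (6) shows that $d$ is a multiple of $Ry^*\in Q_{m_j+1}$. As $d\cdot y^*=0$, one of $\pm d$ lies in $F(y^*)$.

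(ii) If $s^*=0$, then $\operatorname{Sp}F(s^*)$ is the whole block. Otherwise (6) shows that $\eta$ is a multiple of $Rs^*\in Q_{m_j+1}$. As $\eta\cdot s^*=0$, one of $\pm\eta$ lies in $F(s^*)$. ∎

**Lemma 2.** *For each $d\in E$ there is $p\in F(y^*)$ with the following property. For every $\varepsilon>0$ there are points $s(t)\in\mathcal Q$, $0<t\le\varepsilon$, such that, as $t\downarrow0$,*

$$
s(t)=s^*+\varepsilon p+td+O(t^2),\qquad y^*\cdot s(t)=\tfrac12t^2\sigma(d)+o(t^2). \tag{7}
$$

**Proof.** If $j\notin I$, write $d^j=a^j-p^j$ with $a^j,p^j\in F(y^{*j})$. Take $s^j(t):=s^{*j}+(\varepsilon-t)p^j+ta^j$, which belongs to $F(y^{*j})$.

If $j\in I$, take $p^j:=0$ and $s^j(t):=(\|\bar u\|,\bar u)$, where $u:=s^{*j}+td^j$. Since $Rs^{*j}$ is orthogonal to $s^{*j}$ and to $d^j$, we have $u\cdot Ru=t^2\,d^j\cdot Rd^j$. Therefore, for small $t$,
$$
\|\bar u\|-u_0=-\frac{u\cdot Ru}{\|\bar u\|+u_0}=-\frac{t^2}{2s^{*j}_0}\,d^j\cdot Rd^j+o(t^2).
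$$
Moreover $y^{*j}\cdot u=0$, so that $y^{*j}\cdot s^j(t)=y^{*j}_0(\|\bar u\|-u_0)$. Both relations in (7) follow. ∎

## 3 Nondegeneracy and critical directions

From now on $(x^*,y^*)$ is a solution of (1), and
$$
s^*:=g(x^*),\qquad A:=Dg(x^*),\qquad B:=D^2_{xx}L(x^*,y^*).
$$
By (3), the normal cone to $\mathcal Q$ at $s^*$ is $-F(s^*)$. The tangent cone is its polar,
$$
T:=\{d\in\mathbb Y;\ d\cdot v\ge0\text{ for all }v\in F(s^*)\}.
$$
The critical cone $C(x^*)$ consists of the $h$ such that $Ah\in T$ and $\nabla f(x^*)\cdot h=0$. Since $\nabla f(x^*)=A^\top y^*$,
$$
C(x^*)=\{h\in\mathbb R^n;\ Ah\in K\},\qquad K:=T\cap(y^*)^\perp .
$$

**Definition 3.** *The point $x^*$ is nondegenerate if*

$$
\ker A^\top\cap\operatorname{Sp}F(s^*)=\{0\}. \tag{8}
$$

This is the transposed form of [3, Def. 16], which asks that $D\phi(s^*)A$ be onto for the following reduction map $\phi$. Its $j$th block is $s^j$ if $s^{*j}=0$, is void if $s^{*j}$ is interior, and is $\|\bar s^j\|-s^j_0$ otherwise. In the last case the gradient at $s^{*j}$ is $-Rs^{*j}/s_0^{*j}$. By (4), the rows of $D\phi(s^*)$ form a basis of $\operatorname{Sp}F(s^*)$, so the two definitions agree.

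**Lemma 4.** *Let $x^*$ be nondegenerate. Then:*

*(i) $\operatorname{Sp}C(x^*)=\{h;\ Ah\in E\}$;*

*(ii) if $(s_k,y_k)\in\Gamma$, $s_k\to s^*$, and $A_k^\top(y_k-y^*)\to0$ for some matrices $A_k\to A$, then $y_k\to y^*$.*

**Proof.** (i) The cone $T$ is a product of cones $T_j$, and $y^{*j}\cdot d^j\ge0$ on $T_j$. Hence $K$ is the product of the $K_j:=T_j\cap(y^{*j})^\perp$. There are three cases:

- if $j\in I$, then $F(s^{*j})=\mathbb R_+y^{*j}$ and $K_j=(y^{*j})^\perp$;
- if $s^{*j}=0$, then $K_j=F(y^{*j})$;
- if $y^{*j}=0$, then $K_j$ contains $F(y^{*j})=Q_{m_j+1}$, which spans the block.

Thus $E=\operatorname{Sp}K$, and the inclusion "$\subset$" follows.

Conversely, let $Ah=d-d'$ with $d,d'\in K$. Taking orthogonal complements in (8) gives $\operatorname{Im}A+F(s^*)^\perp=\mathbb Y$. So there is $h'$ with $Ah'-d'\in F(s^*)^\perp\subset K$. Both $h'$ and $h+h'$ then belong to $C(x^*)$, and $h$ is their difference.

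(ii) Suppose not. Along a subsequence, $\theta_k:=1/\|y_k-y^*\|$ has a finite limit $\theta$, and $\theta_k(y_k-y^*)$ tends to a unit vector $\eta$ with $A^\top\eta=0$. From $(s_k,\theta_ky_k)\in\Gamma$ we get $\eta+\theta y^*\in F(s^*)$. Since $y^*\in F(s^*)$, it follows that $\eta\in\operatorname{Sp}F(s^*)$, contrary to (8). ∎

## 4 Characterization of strong regularity

**Definition 5.** *The pair $(x^*,y^*)$ is strongly regular if it has a neighborhood $V$ such that, for all $\delta=(\delta_1,\delta_2)\in\mathbb R^n\times\mathbb Y$ near $0$, the system*

$$
B(x-x^*)-A^\top(y-y^*)=\delta_1,\qquad \big(s^*+A(x-x^*)-\delta_2,\ y\big)\in\Gamma \tag{9}
$$

*has exactly one solution $(x,y)$ in $V$, and this solution is a Lipschitz function of $\delta$.*

In [3, Def. 22] complementarity is expressed, in each block, by the vanishing of $s\circ y=(s\cdot y,\ s_0\bar y+y_0\bar s)$. By (2), this gives the same system.

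**Lemma 6.** *If $(x^*,y^*)$ is strongly regular, then $x^*$ is nondegenerate.*

**Proof.** Let $v,v'\in F(s^*)$ satisfy $A^\top(v-v')=0$. For $t>0$, both $(x^*,y^*+tv)$ and $(x^*,y^*+tv')$ solve (9) with $\delta=(-tA^\top v,0)$. Uniqueness for small $t$ gives $v=v'$. ∎

We come to the main step. Given $p\in F(y^*)$ and $\varepsilon>0$, define

$$
\psi_\varepsilon(x,s):=f(x)-y^*\cdot c+\frac1{2\varepsilon}\|c\|^2-\frac\varepsilon2\|x-x^*\|^2,\qquad\text{where } c:=g(x)+\varepsilon p-s. \tag{10}
$$

The negative last term is what will make the second order inequality strict.

**Proposition 7.** *Let $x^*$ be a strict local solution of (SOCP), let $(x^*,y^*)$ be strongly regular, and let $p\in F(y^*)$. For all small $\varepsilon>0$, the point $(x^*,s^*+\varepsilon p)$ is a local minimizer of $\psi_\varepsilon$ over $\mathbb R^n\times\mathcal Q$.*

**Proof.** Let $X$ be a closed ball centered at $x^*$ in which every other feasible point has a cost larger than $f(x^*)$. Since $\psi_\varepsilon$ is coercive on $X\times\mathcal Q$, it has a minimizer $(x_\varepsilon,s_\varepsilon)$ on this set. Let $c_\varepsilon$ be the corresponding value of $c$. We have
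$$
\psi_\varepsilon(x_\varepsilon,s_\varepsilon)\le\psi_\varepsilon(x^*,s^*+\varepsilon p)=f(x^*).
$$
Let $\varepsilon\downarrow0$. As $f$ is bounded on $X$, this inequality implies first that $c_\varepsilon\to0$, and then that $\limsup f(x_\varepsilon)\le f(x^*)$. Every cluster point of $x_\varepsilon$ is therefore feasible, with cost at most $f(x^*)$. Hence $x_\varepsilon\to x^*$ and $s_\varepsilon\to s^*$.

Put $y_\varepsilon:=y^*-c_\varepsilon/\varepsilon$, which is $\nabla_s\psi_\varepsilon(x_\varepsilon,s_\varepsilon)$. Minimality in $s$ and (3) give $(s_\varepsilon,y_\varepsilon)\in\Gamma$. For small $\varepsilon$ the point $x_\varepsilon$ is interior to $X$. Minimality in $x$ and the definition of $c_\varepsilon$ then give

$$
\nabla_xL(x_\varepsilon,y_\varepsilon)=\varepsilon(x_\varepsilon-x^*),\qquad s_\varepsilon=g(x_\varepsilon)+\varepsilon p+\varepsilon(y_\varepsilon-y^*). \tag{11}
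$$

The first relation shows that
$$
Dg(x_\varepsilon)^\top(y_\varepsilon-y^*)=\nabla_xL(x_\varepsilon,y^*)-\varepsilon(x_\varepsilon-x^*)\to0 .
$$
By Lemmas 6 and 4(ii), $y_\varepsilon\to y^*$. Thus $\tau_\varepsilon:=\|(x_\varepsilon-x^*,y_\varepsilon-y^*)\|$ tends to $0$.

Expand $\nabla_xL$ and $g$ to first order in (11). The terms $\varepsilon(x_\varepsilon-x^*)$ and $\varepsilon(y_\varepsilon-y^*)$ are $o(\tau_\varepsilon)$, so $(x_\varepsilon,y_\varepsilon)$ solves (9) for some
$$
\delta=(0,-\varepsilon p)+o(\tau_\varepsilon).
$$
On the other hand, $(x^*,y^*)$ solves (9) for $\delta=(0,-\varepsilon p)$, because $p\in F(y^*)$. For small $\varepsilon$ both solutions lie in $V$, and the Lipschitz property gives $\tau_\varepsilon=o(\tau_\varepsilon)$. Hence $\tau_\varepsilon=0$ for all small $\varepsilon$, and (11) yields $(x_\varepsilon,s_\varepsilon)=(x^*,s^*+\varepsilon p)$. ∎

To solve (9) we use Brouwer's invariance of domain, see e.g. [11, Thm 2B.3].

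**Theorem 8.** *A continuous one to one mapping from an open subset of $\mathbb R^N$ into $\mathbb R^N$ has an open image.*

The curvature matrix of [3] is
$$
\mathcal H(x^*,y^*):=-\sum_{j:\ s^{*j}\in\partial Q_{m_j+1}\setminus\{0\}}\frac{y^{*j}_0}{s^{*j}_0}\,Dg^j(x^*)^\top R\,Dg^j(x^*).
$$
Only the indices in $I$ contribute, so that $h^\top\mathcal H(x^*,y^*)h=\sigma(Ah)$.

**Theorem 9** (Bonnans and Ramírez [3, Thm 30]). *Let $f$ and $g$ be of class $C^2$, let $x^*$ be a local solution of (SOCP), and let $y^*$ be an associated Lagrange multiplier. The pair $(x^*,y^*)$ is strongly regular if and only if $x^*$ is nondegenerate and*

$$
q(h):=D^2_{xx}L(x^*,y^*)(h,h)+h^\top\mathcal H(x^*,y^*)h>0\qquad\text{for all }h\in\operatorname{Sp}C(x^*)\setminus\{0\}. \tag{12}
$$

**Proof.** a) *Necessity.* Let $(x^*,y^*)$ be strongly regular. Nondegeneracy holds by Lemma 6. Adding $\|x-x^*\|^4$ to $f$ changes neither (9) nor (12), so we may assume that $x^*$ is a strict local solution.

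Let $h\in\operatorname{Sp}C(x^*)\setminus\{0\}$. By Lemma 4(i), $d:=Ah$ belongs to $E$. Take $p$ from Lemma 2, fix $\varepsilon>0$ for which Proposition 7 applies, and let $s(t)$ satisfy (7). At the point $(x^*+th,s(t))$, the residual $c$ in (10) is $O(t^2)$. Using $y^*\cdot p=0$, $L(x^*,y^*)=f(x^*)$ and $\nabla_xL(x^*,y^*)=0$, we obtain for small $t>0$
$$
\begin{aligned}
0&\le\psi_\varepsilon(x^*+th,s(t))-f(x^*)\\
&=L(x^*+th,y^*)-L(x^*,y^*)+y^*\cdot s(t)-\tfrac12\varepsilon t^2\|h\|^2+O(t^4)\\
&=\tfrac12t^2\big(q(h)-\varepsilon\|h\|^2\big)+o(t^2).
\end{aligned}
$$
Therefore $q(h)\ge\varepsilon\|h\|^2>0$.

b) *Sufficiency: the Lipschitz estimate.* Assume (8) and (12). For $w=(x,s,y)$ in $M:=\mathbb R^n\times\Gamma$, set
$$
\Phi(w):=\big(B(x-x^*)-A^\top(y-y^*),\ \ s^*+A(x-x^*)-s\big).
$$
Then (9) is the equation $\Phi(w)=\delta$, $w\in M$, with $s$ eliminated. We claim that, for some $\kappa>0$ and some open neighborhood $U$ of $w^*:=(x^*,s^*,y^*)$ in $M$,

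$$
\|w-w'\|\le\kappa\,\|\Phi(w)-\Phi(w')\|\qquad\text{for all }w,w'\in U. \tag{13}
$$

Otherwise there are $w_k\ne w'_k$ in $M$, both tending to $w^*$, with $\Phi(w_k)-\Phi(w'_k)=o(\|w_k-w'_k\|)$. Along a subsequence, $(w_k-w'_k)/\|w_k-w'_k\|$ tends to a unit vector $(h,d,\eta)$ such that
$$
Bh=A^\top\eta,\qquad d=Ah.
$$
By Lemmas 1(i) and 4(i), $h\in\operatorname{Sp}C(x^*)$ and $q(h)=d\cdot\eta+\sigma(d)\le0$. Condition (12) forces $h=0$, so that $d=0$ and $A^\top\eta=0$. Lemma 1(ii) and (8) now give $\eta=0$. This contradiction proves (13).

c) *Sufficiency: existence and uniqueness.* Let $\Pi$ be the projection onto $\mathcal Q$. By (3), $(s,y)\in\Gamma$ if and only if $s=\Pi(s-y)$. Hence $(s,y)\mapsto s-y$ is a homeomorphism from $\Gamma$ onto $\mathbb Y$, with inverse $z\mapsto(\Pi z,\Pi z-z)$; this is Moreau's decomposition. So $M$ is homeomorphic to $\mathbb R^n\times\mathbb Y$, the space in which $\Phi$ takes its values.

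By (13) and Theorem 8, $\Phi(U)$ is an open neighborhood of $\Phi(w^*)=0$, on which $\Phi|_U$ has a Lipschitz inverse. This inverse provides a Lipschitz solution of (9), equal to $(x^*,y^*)$ at $\delta=0$. If $V$ and $\delta$ are small enough, any solution $(x,y)\in V$ of (9) satisfies $(x,\,s^*+A(x-x^*)-\delta_2,\,y)\in U$, and so coincides with that one. ∎

**Remark 10.** Theorem 8 serves only to show that $\Phi(U)$ is a neighborhood of $0$. Under (8) and (12), this also follows from the classical persistence argument for strict local solutions (cf. [20]). With $h=x-x^*$, system (9) is the optimality system of
$$
\operatorname*{Min}_h\ \varphi(h)-\delta_1\cdot h;\quad s^*+Ah-\delta_2\in\mathcal Q,\qquad\text{where }\varphi(h):=y^*\cdot Ah+\tfrac12h\cdot Bh .
$$

First, $h=0$ is a strict local solution for $\delta=0$. Indeed, if $s=s^*+d\in\mathcal Q$, then $y^{*j}\cdot d^j\ge0$ for all $j$, and for $j\in I$
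$$
2y^{*j}\cdot d^j+\lambda_jd^j\cdot Rd^j=\lambda_js^j\cdot Rs^j\ge0 .
$$
So every feasible $h$ satisfies $y^*\cdot Ah\ge0$ and $\varphi(h)\ge\frac12q(h)$. If nonzero feasible points $h_k\to0$ had $\varphi(h_k)\le0$, then $y^*\cdot Ah_k=O(\|h_k\|^2)$. A cluster point of $h_k/\|h_k\|$ would be a critical direction with $q\le0$, contrary to (12).

Next, there is $\hat h$ with $s^*+A\hat h\in\operatorname{int}\mathcal Q$, since otherwise separation would give a nonzero element of $F(s^*)\cap\ker A^\top$. For each $t\in(0,1]$, the point $t\hat h$ is then strictly feasible for all small $\delta$. Comparison with these points shows that the minimizers $h_\delta$ in a small fixed closed ball around $0$ tend to $0$ with $\delta$. For small $\delta$ they are thus local solutions, and by Slater's condition they have multipliers $y_\delta$. As $A^\top(y_\delta-y^*)=Bh_\delta-\delta_1\to0$, Lemma 4(ii) gives $y_\delta\to y^*$. Hence $\delta\in\Phi(U)$ for all small $\delta$.

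**Remark 11.** Several ingredients come from earlier work.

- Shifting the constraint while keeping the multiplier, as $\varepsilon p$ does here, is the idea of part b) of the proof in [3]. Lemmas 4 and 6 are standard facts, proved above for completeness.
- Producing multipliers by quadratic penalization goes back to McShane [15], and the quartic term is a customary device in such arguments. Fukuda, Haeser and Mito [9] use penalization to derive weak second order necessary conditions for conic problems.
- The first three terms of (10) form the augmented Lagrangian of Hestenes [12] and Powell. Its link with strong second order conditions is studied by Rockafellar [21]. That Lipschitz stability at a minimizer entails quadratic growth is a known principle [4, 8].
- Parts b) and c) follow the scheme of Kummer's inverse function theorem [13]: exclude degenerate limits of chords, then apply invariance of domain. Lemma 1(i) plays the role of the inequality for Clarke Jacobians of the projection used in [22].

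The simplification lies in Proposition 7 and Lemma 1. The first passes directly from Definition 5 to an inequality that can be tested along explicit arcs, which need not be feasible. The second obtains from identity (2) all that is needed about limits of chords of $\Gamma$, without differentiating the projection.
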